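# Adaptive Sparsification at the Quantum Cost of a Single Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sparsification handles $n$ constraints by repeatedly solving small sampled subsystems. Suppose the constraints have a common solution in a known finite set $\mathcal X$. The method then takes $\tilde O(1/\mu)$ rounds to find a distribution on $\mathcal X$ that violates each constraint with probability at most $\mu$, and drawing one sample costs $\tilde O(\sqrt{n\log|\mathcal X|/\mu})$ quantum queries. We show that the whole task can be done with that many queries, for arbitrary constraints. This is optimal up to logarithmic factors when $n\ge \log|\mathcal X|/\mu$.

The same method determines the quantum query complexity of tall mixed packing and covering programs. With $d$ variables, $r$ nonzeros per row and error $\varepsilon$, we read $\tilde O(\sqrt{nd}\min\{r,\sqrt{r/\varepsilon}\}+dr)$ matrix entries, independently of the width. We prove a matching lower bound when $n\ge\max\{2d,\varepsilon dr\}$, $r\ge4$ and $\varepsilon\le1/24$. Our main tool is a version of Clarkson's sampling lemma for a moving optimum.

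## 1 Introduction

When a problem has many more constraints than degrees of freedom, few of them are needed to solve it. The difficulty is to find those few. Clarkson [Cla95] finds them by solving a sample, increasing the weights of the violated constraints, and sampling again. Assadi [Ass24] used a similar scheme for matchings, with a sample size governed by the logarithm of the number of candidate solutions.

Objois and Vladu [OV25] identified the task that these algorithms share. It is to produce a collection of solutions in which each constraint is violated by at most a $\mu$ fraction. With candidate set $\mathcal X$, their framework runs for $\tilde O(1/\mu)$ rounds and samples $\tilde O(\log|\mathcal X|/\mu)$ constraints per round. They draw the samples by Grover search, which gives sublinear quantum algorithms for linear programs.

Two costs remain. First, every round pays for a new sample. Second, their algorithm for mixed packing and covering reads all the packing constraints, and it reads a whole covering row to test it. Known lower bounds [AGGW20, AG23] account only for finding one small set of rows. This raises the question:

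> *Does a quantum algorithm have to pay for adaptivity, or can it find all the relevant constraints at the price of one sample?*

### 1.1 Our Contributions

We show that one sample's worth of queries suffices. A *row query* returns one whole constraint. Write $\Lambda=\ln(|\mathcal X|+2)$. The notation $\tilde O$ hides factors polylogarithmic in $n,d,\Lambda,1/\mu,1/\varepsilon$.

**Theorem 1.** *Let $\mathcal X$ be a known finite set, let $\ell_1,\dots,\ell_n:\mathcal X\to[0,1]$ be arbitrary, and let $v\in[0,1]$ and $\mu\in(0,1]$ be given. Suppose some distribution on $\mathcal X$ has $\mathbb E\,\ell_i\le v$ for all $i$. A quantum algorithm finds, with high probability, a distribution with $\mathbb E\,\ell_i\le v+\mu$ for all $i$, using*
$$\tilde O\big(\sqrt{n\Lambda(v+\mu)}\,/\mu\big)$$
*row queries. For $v=0$ this is $\tilde O(\sqrt{n\Lambda/\mu})$.*

The feasibility form of the problem in [OV25] is the case where $v=0$ and $\ell_i$ indicates a violation of constraint $i$. An objective with $q$ possible values can be handled by binary search, in $O(\log q)$ runs. Theorem 1 bounds queries only: between searches, the algorithm solves convex programs with $|\mathcal X|+1$ variables.

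**Mixed packing and covering.** Here we count *entry queries*, each of which returns one nonzero of the matrix.

**Theorem 2.** *Consider a mixed packing and covering program with $n$ constraints, $d$ variables and at most $r$ nonzeros per row. With high probability, a quantum algorithm finds an $\varepsilon$-approximate solution or correctly reports infeasibility, using*
$$\tilde O\big(\sqrt{nd}\,\min\{r,\sqrt{r/\varepsilon}\}+dr\big)$$
*entry queries. With quantum random-access gates and entries of $\tilde O(1)$ bits, its running time is this bound plus $\mathrm{poly}(d,\log(n/\varepsilon))$.*

**Lower bounds.** Both results are tight for tall instances.

**Theorem 3.**

1. *For $\mu\le1/6$, $k\ge1$ and $n\ge k/\mu$, there is a set $\mathcal X$ with $\ln|\mathcal X|\le k\ln(1/\mu)$ on which the task of Theorem 1, with $v=0$, needs $\Omega(\sqrt{nk/\mu})$ quantum row queries.*
2. *For $4\le r\le d\le n/2$ and $\varepsilon\le1/24$, the task of Theorem 2 needs $\Omega(\sqrt{nd}\min\{r,\sqrt{r/\varepsilon}\})$ quantum entry queries.*

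| Problem | Source | Queries, up to logarithms |
|---|---|---|
| Arbitrary constraints, $v=0$ (rows) | framework of [OV25] | $\sqrt{n\Lambda}\,\mu^{-5/2}$ |
| | the same, with one query per weight | $\sqrt{n\Lambda}\,\mu^{-3/2}$ |
| | Theorem 1 | $\sqrt{n\Lambda}\,\mu^{-1/2}$ |
| Mixed packing and covering (entries) | [OV25] | $\mathrm{nnz}(P)+\sqrt{nd}\,r\,\varepsilon^{-5/2}$ |
| | cutting planes [AG23] | $\sqrt n\,d\,r$ |
| | Theorem 2 | $\sqrt{nd}\min\{r,\sqrt{r/\varepsilon}\}+dr$ |

**Further consequences.** The approach also applies to exact and nonconvex problems.

**Corollary 4.**

1. *Suppose that $n$ constraints on $\mathcal X$ are either feasible or contain an infeasible subsystem of size at most a given $h$. Feasibility can be decided with $\tilde O(\sqrt{nh\Lambda})$ quantum row queries. For integer programs in a $d$-dimensional box one may take $h=2^d$.*
2. *In an $n\times d$ zero-sum game with entries in $[0,1]$, an $\varepsilon$-optimal column strategy can be found with $\tilde O(\sqrt n/\varepsilon)$ quantum row queries, or with $\tilde O((\sqrt n+d)/\varepsilon^2)$ entry queries.*

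For $n\ge d^2$, the last bound improves on the $\tilde O(\sqrt{n+d}\,\varepsilon^{-5/2}+\varepsilon^{-3})$ queries of [BGJST23]. On the way to Theorem 2 we also obtain $\tilde O(\sqrt{nd})$ row queries for convex constraints at high precision (Theorem 11). For linear constraints, this is the bound conjectured in [AG23].

*Remark.* Blikstad et al. [BBEMN22] avoided the cost of adaptivity for bipartite matching. There each position holds a known constraint, and only its presence is hidden. Here the contents are hidden too, so a constraint that passed one test may fail the next. Classically, pure packing and covering has deterministic matrix-vector complexity $\tilde\Theta(1/\varepsilon)$ [DK26], in a model where every query uses the whole matrix.

### 1.2 Overview of Approach

We tighten each constraint by an independent random offset, chosen once. We then follow the regularized optimum of the tightened problem, from a trivial point to a solution. The algorithm keeps a working set of constraints and repeats two steps.

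1. *Advance* along the path, using only the working set.
2. *Collect* the outside constraints that have come close to being tight.

**Counting the new constraints.** Let $k$ be the size of one sample in [OV25]. The path can be covered in about $\sqrt k$ steps. Finding $m$ constraints costs $\sqrt{nm}$ queries, so most steps must collect very few.

We arrange the steps in a binary tree, and use a more generous meaning of "close" at higher nodes. A constraint is then new at a node only if its margin has dropped noticeably since the preceding higher node. Our sampling lemma bounds the number of such constraints by the improvement in the objective between the two points. At depth $j$ there are about $2^j$ nodes, and together they collect about $k/2^j$ constraints. By Cauchy–Schwarz, each depth costs $\sqrt{nk}$ queries.

**Choosing the regularizer.** For arbitrary constraints we follow a maximum-entropy distribution. For linear constraints we follow an inscribed ellipsoid, which reduces $k$ to $\tilde O(d)$. We keep all slacks above $\Omega(\varepsilon)$, so that margins can be estimated from a few entries of a row.

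**Origins of the ideas.** The leave-one-out argument follows the sampling lemma of [Cla95, GW01]. Shifting exponential offsets is familiar from perturbed-leader algorithms [KV05]. The path-length bound parallels the cooling schedules of [SVV09], and checks at dyadic time scales appear in interior point methods [BLSS20]. The two regularizers come from totally corrective boosting [WLR06] and the method of inscribed ellipsoids [TKE88].

### 1.3 Organization

Section 2 fixes the problems and the model. Section 3 develops the framework, Section 4 gives its two instances, and Section 5 gives the quantum algorithms. Deferred proofs, including the lower bounds, are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the unit ball. For a symmetric matrix $A$, its positive part is $A_+$. For a distribution $\nu$ we write $\nu(\ell)=\mathbb E_\nu\ell$.

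### 2.2 Mixed Packing and Covering Programs

The input consists of matrices $P,C$ with entries in $[0,1]$, with $d$ columns and $n$ rows in total. The program is *feasible* if some $x\in[0,1]^d$ has $Px\le\mathbf 1$ and $Cx\ge\mathbf 1$. For $\varepsilon\in(0,1]$, an *$\varepsilon$-approximate solution* is an $x\in[0,1]^d$ with $Px\le(1+\varepsilon)\mathbf 1$ and $Cx\ge(1-\varepsilon)\mathbf 1$.

### 2.3 Quantum Complexity Model

A row query maps $i$ to a description of constraint $i$. An entry query maps $(i,j)$ to the position and value of the $j$-th nonzero of row $i$. Both may be made in superposition. We use three published results.

- **Amplification and estimation** [BHMT02]. If a procedure succeeds with probability at least $p$, then $O(1/\sqrt p)$ calls produce a successful outcome with constant probability. Its success probability can be estimated to additive error $\zeta$ with $O(1/\zeta)$ calls.
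- **Summation** [AGN24]. A sum of $r$ numbers in $[0,1]$ can be estimated to relative error $\zeta$, with probability $2/3$, using $\tilde O(\sqrt{r/\zeta})$ queries and gates.
- **Adversary bound** [Amb02]. Take a bipartite graph between some $0$-inputs and some $1$-inputs of a function, with all degrees at least $m$. Let $l_{x,i}$ count the neighbors of $x$ that differ from it at position $i$. If $l_{x,i}\,l_{y,i}\le l$ for every edge $xy$ with $x_i\ne y_i$, then $\Omega(m/\sqrt l)$ queries are necessary.

## 3 The Path Sparsification Framework

### 3.1 The Abstract Framework

A *system* consists of a convex set $\mathcal Z$, an affine cost $c:\mathcal Z\to[0,1]$, a convex regularizer $R:\mathcal Z\to[0,\infty)$, and continuous *margins* $\psi_1,\dots,\psi_n:\mathcal Z\to\mathbb R$. Each set $\{\psi_i\ge p\}$ with $p\in[0,1]$ must be convex. Only the margins are unknown to the algorithm.

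For offsets $\pi\in[0,1]^n$, "constraint $i$" means $\psi_i(z)\ge\pi_i$. Put $G_\beta=\beta c+R$. Let $z(\beta,W)$ minimize $G_\beta$ subject to the constraints in $W\subseteq[n]$, and abbreviate
$$z_\beta=z(\beta,[n]),\qquad z_\beta^{-i}=z(\beta,[n]\setminus\{i\}).$$

**Definition 1.** Let $B,\Gamma\ge1$ and $0<\gamma\le1$. A system is *$(B,\Gamma,\gamma)$-regular* if, for all $\pi$, all $W$, all $|\beta|\le B$ and all $\xi\in(0,1]$, the minimizer exists and is unique, and the following hold.

- **(R1) Range.** $R(z_\beta)\le\Gamma$, and $\psi_i(z(-B,\emptyset))\ge1$ for all $i$.
- **(R2) Stability.** Let $z=z(\beta,W)$. Suppose $z'$ satisfies the constraints in $W$ and $G_\beta(z')-G_\beta(z)\le\gamma\xi^2$. Then $\psi_i(z)\ge\min\{\psi_i(z'),1\}-\xi$ for every $i\in[n]$ with $\psi_i(z')\ge0$.
- **(R3) Additivity.** Suppose $z'$ satisfies all constraints. Then the number of $i$ with $\psi_i(z')\ge\pi_i+\xi$ and $\psi_i(z_\beta^{-i})\le\pi_i-\xi$ is at most $(G_\beta(z')-G_\beta(z_\beta))/(\gamma\xi^2)$.

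Convexity and uniqueness give a fact that we call *locality*. For $W'\subseteq W$, we have $z(\beta,W')=z(\beta,W)$ in either of two cases: $z(\beta,W')$ satisfies the constraints in $W\setminus W'$, or $z(\beta,W)$ satisfies them strictly.

The algorithm fixes a resolution $\xi$. It reaches the constraints outside its working set $W$ through one operation.

**Definition 2.** $\mathrm{Collect}(z,\theta)$ returns a set of indices outside $W$. The set contains every $i\notin W$ with $\psi_i(z)\le\pi_i+\theta$, and all its members have $\psi_i(z)\le\pi_i+\theta+\xi$.

**Theorem 5.** *Consider a $(B,\Gamma,\gamma)$-regular system and let $k=\Gamma/\gamma$. With probability at least $0.9$ over the offsets, Algorithm 1 returns $z_B$, and the sizes $m_1,m_2,\dots$ of the sets returned by Collect satisfy*
$$\sum_t m_t=\tilde O(k),\qquad \sum_t\sqrt{1+m_t}=\tilde O(\sqrt k).$$
*The hidden factors are polylogarithmic in $n,k,B$.*

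### 3.2 The Path

We parametrize $\beta=\sinh u$. Let $T=\lceil\operatorname{arsinh}B\rceil$, and cut $[-B,B]$ into $2T$ intervals of equal length in $u$. These intervals have depth $0$. Halving an interval of depth $j$, again in $u$, gives two intervals of depth $j+1$. For $I=[\beta',\beta]$ define
$$\mathrm{gap}(I)=G_\beta(z_{\beta'})-G_\beta(z_\beta)\ge0 .$$

**Lemma 6.** *For every $\pi$, the gaps of the intervals of depth $j$ sum to at most $9\Gamma\,2^{-j}$.*

*Proof.* For $I=[\beta',\beta]$, let $\Delta c=c(z_{\beta'})-c(z_\beta)$ and $\Delta R=R(z_\beta)-R(z_{\beta'})$. Optimality at the two endpoints gives
$$\beta'\Delta c\le\Delta R\le\beta\,\Delta c .$$
Hence $\Delta c\ge0$ and $\mathrm{gap}(I)=\beta\Delta c-\Delta R\le(\beta-\beta')\Delta c$.

No interval has $0$ in its interior. So $R(z_\beta)$ is monotone on each side of $0$, and $b\,\Delta c\le|\Delta R|$ for $b=\min\{|\beta|,|\beta'|\}$. The interval has length at most $2^{-j}$ in $u$, which gives $\beta-\beta'\le e\,2^{-j}(1+b)$. Thus
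$$\mathrm{gap}(I)\le e\,2^{-j}(\Delta c+|\Delta R|).$$
The terms $\Delta c$ sum to at most $1$, and the terms $|\Delta R|$ sum to at most $2\Gamma$. ∎

### 3.3 A Sampling Lemma for a Moving Optimum

Set
$$\alpha=2\ln(200n),\qquad \xi=\frac1{3\alpha(H+2T+1)},$$
where $H$ is the least positive integer with $9\Gamma2^{-H}\le\gamma\xi^2/4$. Both $H$ and $1/\xi$ are $\tilde O(1)$.

Draw the offsets independently from the multiples of $\xi$ in $[0,1]$, with $\Pr[\pi_i=p]\propto e^{-\alpha p}$. With probability at least $1-ne^{-\alpha/2}=0.995$, all offsets are at most $1/2$.

**Lemma 7.** *Fix $I=[\beta',\beta]$ and a multiple $\theta\ge0$ of $\xi$ with $\theta+2\xi\le1/\alpha$. Let $X$ count the indices $i$ with*
$$\pi_i\le\tfrac12,\qquad\psi_i(z_{\beta'})\ge\pi_i+\theta+3\xi,\qquad\psi_i(z_\beta)\le\pi_i+\theta+\xi .$$
*Then $\mathbb E X\le e\,\mathbb E[\mathrm{gap}(I)]/(\gamma\xi^2)$.*

*Proof.* Let $J_i(p)$ be the event
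$$\psi_i(z^{-i}_{\beta'})\ge p+\xi\quad\text{and}\quad\psi_i(z^{-i}_\beta)\le p-\xi .$$
For fixed $p$, this event does not depend on $\pi_i$.

Suppose $i$ is counted by $X$. Constraint $i$ is strict at $z_{\beta'}$, so $z^{-i}_{\beta'}=z_{\beta'}$. The point $z^{-i}_\beta$ either violates constraint $i$ or equals $z_\beta$. In both cases $\psi_i(z_\beta^{-i})\le\pi_i+\theta+\xi$. So $J_i(\pi_i+\theta+2\xi)$ holds.

Adding $\theta+2\xi$ to an offset that is at most $1/2$ keeps it in the support, and divides its probability by at most $e$. Conditioning on the other offsets gives
$$\Pr[i\text{ is counted}]\le e\,\Pr[J_i(\pi_i)].$$

When $J_i(\pi_i)$ holds, $z^{-i}_{\beta'}$ satisfies constraint $i$ and therefore equals $z_{\beta'}$. By (R3) with $z'=z_{\beta'}$, at most $\mathrm{gap}(I)/(\gamma\xi^2)$ of the events $J_i(\pi_i)$ hold at once. Taking expectations proves the lemma. ∎

### 3.4 The Algorithm

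Each endpoint $\beta$ of an interval of depth at most $H$ receives a look-ahead $\theta(\beta)$.

- The $j$-th endpoint of depth $0$ from the left, for $0\le j\le 2T$, receives $3(H+1+2T-j)\xi$.
- An endpoint that first appears at depth $j\in[H]$ receives $3(H+1-j)\xi$.

Thus $3\xi\le\theta(\beta)\le1/\alpha$. For an endpoint $\beta\ne-B$, let $I_\beta=[\beta^-,\beta]$ be the longest interval ending at $\beta$. By construction,
$$\theta(\beta^-)\ge\theta(\beta)+3\xi. \tag{1}$$

> **Algorithm 1.** Draw $\pi$. Set $W\leftarrow\emptyset$ and $z\leftarrow z(-B,\emptyset)$. Call Visit on the intervals of depth $0$, from left to right. Return $z$.
>
> **Visit**$([\beta',\beta])$:
> 1. Compute $\hat z=z(\beta,W)$.
> 2. If $G_\beta(z)-G_\beta(\hat z)\le\gamma\xi^2/2$, set $z\leftarrow\hat z$ and $W\leftarrow W\cup\mathrm{Collect}(z,\theta(\beta))$.
> 3. Otherwise, split the interval: visit its left half and then its right half.

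The proof below tolerates an error of $\gamma\xi^2/4$ in the comparison of step 2.

*Proof of Theorem 5.* Assume that all offsets are at most $1/2$.

**Correctness.** We claim that whenever the algorithm has just arrived at $\beta$,
$$z=z_\beta\quad\text{and}\quad\psi_i(z)>\pi_i+\theta(\beta)\ \text{ for all }i\notin W. \tag{2}$$
At $-B$ this follows from (R1). If step 2 accepts, then (R2) and (2) at $\beta'$ give $\psi_i(\hat z)>\pi_i$ for all $i\notin W$. So $\hat z=z_\beta$, and Collect restores (2).

**Number of calls.** Suppose $\mathrm{gap}(I)\le\gamma\xi^2/4$. Apply (R2) to the full set $[n]$ with $z'=z_{\beta'}$. It shows that $z_\beta$ strictly satisfies every constraint outside $W$. By locality $\hat z=z_\beta$, and step 2 accepts. In particular, no interval of depth $H$ is split.

By Lemma 6, the number of split intervals of depth $j$ is at most
$$\min\{2T\,2^j,\ 36k\,2^{-j}/\xi^2\}\le\sqrt{72Tk}/\xi .$$
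The number of calls to Collect is $2T$ plus the number of splits, so it is $\tilde O(\sqrt k)$.

**Sizes of the calls.** The algorithm arrives at $\beta^-$ before it arrives at $\beta$. By (1) and (2), every index collected at $\beta$ is counted in Lemma 7 for the interval $I_\beta$ and $\theta=\theta(\beta)$. Call that count $X_\beta$. It is a function of $\pi$ alone, defined whether or not the algorithm stops at $\beta$.

At most $2T2^j$ endpoints $\beta\neq-B$ first appear at depth $j$, and their intervals $I_\beta$ are distinct intervals of depth $j$. Summing over these endpoints, Lemmas 6 and 7 and Cauchy–Schwarz give
$$\mathbb E\sum X_\beta\le 9e\,k\,2^{-j}/\xi^2,\qquad \mathbb E\sum\sqrt{X_\beta}\le\sqrt{18e\,Tk}/\xi .$$
Sum over $j\le H$ and apply Markov's inequality. ∎

## 4 Applications

We give two regular systems. The proofs are in Appendix A.

### 4.1 Arbitrary Constraints

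In the setting of Theorem 1, add a point $\bot$ with $\ell_i(\bot)=0$ for all $i$. Let $\mathcal Z$ be the set of distributions on $\mathcal X\cup\{\bot\}$, and put
$$c(\nu)=\nu(\{\bot\}),\qquad R(\nu)=\mathrm{KL}(\nu\,\|\,\text{uniform}),\qquad \psi_i(\nu)=\frac{v+\mu/2-\nu(\ell_i)}{\mu/4}.$$

**Lemma 8.** *This system is regular with $B=4\Lambda/\mu$, $\Gamma=\Lambda$ and $\gamma=\mu^2/(200(v+\mu))$. Under the assumption of Theorem 1, the distribution $z_B$ conditioned on $\mathcal X$ has all expected losses at most $v+\mu$.*

### 4.2 Linear and Convex Constraints

Let
$$f_i(x)=\max_{a\in A_i}\langle a,(x,1)\rangle,$$
where $A_i\subset\mathbb R^{d+1}$ is finite and each $a\in A_i$ has $\|a\|_1\le U$, for a known $U\ge1$. A linear constraint has $|A_i|=1$. Our bounds do not depend on $|A_i|$, and every Lipschitz convex function on the cube is uniformly approximated by functions of this form. Assume that some $x^*\in[0,1]^d$ has $f_i(x^*)\le0$ for all $i$.

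We work with points $y=(x,t)$ of the pyramid
$$\mathcal K=\{(x,t):0\le x_j\le t\le1\text{ for all }j\}.$$
Let $\mathcal Z$ consist of the pairs $z=(y,M)$ with $M$ symmetric positive definite and $y+M\mathbb B\subseteq\mathcal K$. Put $c(z)=1-t$ and $R(z)=-\ln\det M$. Since $\mathcal K$ lies in the unit cube, Hadamard's inequality gives $R\ge0$. With $\delta=\varepsilon/16$, define
$$s_a(y)=\frac\varepsilon2-\langle a,y\rangle,\qquad \rho_a(z)=\frac{s_a(y)}{\|Ma\|+\delta},\qquad\psi_i(z)=\min_{a\in A_i}\rho_a(z)-1 .$$
Constraint $i$ says that $s_a(y)\ge(1+\pi_i)(\|Ma\|+\delta)$ for all $a\in A_i$, which is a convex condition.

**Lemma 9.** *This system is regular with $B=\mathrm{poly}(dU/\varepsilon)$, $\Gamma=O(d\log(2U/\varepsilon))$ and $\gamma=1/20000$. The center $(x,t)$ of $z_B$ has $x\in[0,1]^d$ and $f_i(x)\le9\varepsilon/16$ for all $i$.*

## 5 Speedups via Quantum Search

### 5.1 Collecting the Constraints

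Margins will be known only through noisy estimates. A constraint near the threshold may then be accepted with small probability, which makes it expensive to find. We avoid this cost by lowering the threshold in stages.

**Lemma 10.** *Suppose all offsets are at most $1/2$ and $\theta\le1/\alpha$. Let $L=\lfloor\log_2n\rfloor+1$. Suppose a quantum procedure estimates $\min\{\psi_i(z),1\}$ to additive error $\xi/(2L)$ with probability $2/3$. Then $\mathrm{Collect}(z,\theta)$ can be implemented with $\tilde O(\sqrt{n(1+m)})$ calls to the procedure, where $m$ is the size of the output. The failure probability can be made any inverse polynomial.*

The proof is in Appendix B. Together with Theorem 5, the lemma gives the following.

> **(★)** For a regular system, $z_B$ can be found with probability at least $2/3$ from $\tilde O(\sqrt{nk})$ margin estimates of accuracy $1/\tilde O(1)$, while reading $\tilde O(\min\{k,n\})$ constraints in full.

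In each application we stop a run that exceeds this budget. We check its output by quantum search, with $\tilde O(\sqrt n)$ tests. Logarithmically many runs then succeed with high probability.

### 5.2 Row Queries

One row query determines a margin, so (★) costs $\tilde O(\sqrt{nk})$ row queries.

*Proof of Theorem 1.* Apply (★) to Lemma 8, where $k=200\Lambda(v+\mu)/\mu^2$. ∎

*Proof of Corollary 4.* For part 1, use indicator losses with $v=0$ and $\mu=1/(2h)$. On a feasible instance we find and verify a distribution. Conversely, if such a distribution exists, a union bound shows that every $h$ constraints have a common solution, so the instance is feasible. The value $h=2^d$ is Doignon's theorem [Doi73].

For part 2, take $\mathcal X=[d]$, take $\mu$ to be a small multiple of $\varepsilon$, and binary search on $v$. Here $k=\tilde O(\varepsilon^{-2})$. A margin estimate or a test of the output takes $\tilde O(1/\varepsilon)$ entry queries by amplitude estimation. Reading a row takes $d$ entry queries. ∎

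Applying (★) to Lemma 9 gives the next result.

**Theorem 11.** *In the setting of Section 4.2, a point $x\in[0,1]^d$ with $\max_if_i(x)\le\varepsilon$ can be found with high probability using $\sqrt{nd}\cdot\mathrm{polylog}(ndU/\varepsilon)$ quantum row queries.*

### 5.3 Entry Queries for Mixed Packing and Covering

We use Section 4.2 with $U=d+1$. A packing row gives $a=(P_i,-1)$, and a covering row gives $a=(-C_i,1)$.

**Claim 12.** *Let $z\in\mathcal Z$ have all margins at least $-1/2$, and let $\Delta=1/\tilde O(1)$. After a classical random choice that succeeds with high probability, each $\min\{\psi_i(z),1\}$ can be estimated to additive error $\Delta$ with $\tilde O(\min\{r,\sqrt{r/\varepsilon}\})$ entry queries.*

*Proof.* Reading the row gives the bound $r$. For the other bound, let $z=(y,M)$, $s=s_a(y)$ and $\sigma=\|Ma\|$. The assumption gives $\sigma+\delta\le2s$, and hence $\varepsilon\le32s$.

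For $y'=(x',t')\in\mathcal K$, the product of the row with $x'$ is a sum of at most $r$ numbers in $[0,1]$. Its value is at most $2+|s_a(y')|$. Summation with relative error $\zeta\varepsilon$ therefore gives $s_a(y')$ to within
$$\zeta\,(2\varepsilon+|s_a(y')|), \tag{3}$$
using $\tilde O(\sqrt{r/(\zeta\varepsilon)})$ queries.

Draw $\tilde O(\zeta^{-2})$ standard Gaussian vectors $g_l$ and put $y_l=y+Mg_l/\kappa$, for a sufficiently large $\kappa=\tilde O(1)$. By Gaussian and chi-squared tail bounds, the following hold with high probability for all rows and all $l$.

- The point $y_l$ lies in $\mathcal K$. This uses that $\mathcal K$ has $2d+1$ facets and contains $y+M\mathbb B$.
- We have $|s_a(y_l)-s|\le\sigma$.
- The root mean square of the numbers $\kappa(s-s_a(y_l))=\langle Ma,g_l\rangle$ is $(1\pm\zeta)\sigma$.

By (3) we obtain $s$ and every $s_a(y_l)$ to within $O(\zeta s)$. This gives $\sigma$ to within $O(\kappa\zeta s)$, and $1/\rho_a=(\sigma+\delta)/s$ to within $O(\kappa\zeta)$. Finally, $\min\{\rho_a,2\}$ is a $4$-Lipschitz function of $1/\rho_a$. Take $\zeta$ to be a small multiple of $\Delta/\kappa$. ∎

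*Proof of Theorem 2.* Suppose the program is feasible. By (2), Collect is called only at points with nonnegative margins, so Claim 12 applies. Lemma 9 gives $k=\tilde O(d)$. Hence (★) uses $\tilde O(\sqrt{nd})$ estimates and reads $\tilde O(d)$ rows, which is the stated number of queries.

To check an output $x$, estimate the row sums to relative error $\varepsilon/16$, and search for an estimated violation above $3\varepsilon/4$. This accepts if all violations are at most $9\varepsilon/16$, and it rejects if one exceeds $\varepsilon$. If no run is accepted, we report infeasibility. The running time is treated in Appendix B. ∎

## Appendix A. Proofs of Section 4

Both proofs of (R3) use the same point. Suppose $\psi_i(z_\beta^{-i})\le\pi_i-\xi$. By continuity and convexity, the segment from $z_\beta$ to $z_\beta^{-i}$ contains a point $z''$ such that
$$\psi_i(z'')=\pi_i-\xi,\qquad G_\beta(z'')\le G_\beta(z_\beta),\qquad z''\text{ satisfies all other constraints.} \tag{4}$$

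### A.1 Proof of Lemma 8

The set $\mathcal Z$ is compact, and $R$ is continuous and strictly convex with values in $[0,\Lambda]$. A full-support distribution with mass $1-\mu/8$ on $\bot$ satisfies all constraints strictly. So $\nu=z(\beta,W)$ exists, is unique, and has Lagrange multipliers $\omega_i\ge0$.

The Lagrangian is negative entropy plus an affine function, and $\nu$ minimizes it. With complementary slackness, this gives for every $\nu'$
$$G_\beta(\nu')-G_\beta(\nu)=\mathrm{KL}(\nu'\|\nu)+\sum_{i\in W}\omega_i\,(\psi_i(\nu')-\pi_i). \tag{5}$$

By the triangle inequality and the Hellinger lower bound on KL,
$$\Big(\sqrt{\nu(\ell_i)}-\sqrt{\nu'(\ell_i)}\Big)^2\le\sum_x\Big(\sqrt{\nu_x}-\sqrt{\nu'_x}\Big)^2\le\mathrm{KL}(\nu'\|\nu).$$
Suppose that $\mathrm{KL}(\nu'\|\nu)\le\gamma\xi^2$ and that one of $\psi_i(\nu),\psi_i(\nu')$ is nonnegative. Then one of the two expectations is at most $v+\mu$, and so
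$$|\psi_i(\nu)-\psi_i(\nu')|\le\frac4\mu\Big(2\xi\sqrt{\gamma(v+\mu)}+\gamma\xi^2\Big)<\xi . \tag{6}$$

**(R2).** For $\nu'$ satisfying the constraints in $W$, the sum in (5) is nonnegative. So (6) applies.

**(R3).** Take $W=[n]$ and let $i$ be one of the indices counted. Applying (5) to the point in (4) gives $\mathrm{KL}(z''\|\nu)\le\omega_i\xi$. Margin $i$ differs by at least $\xi$ between $z''$ and $\nu$, so (6) forces $\mathrm{KL}(z''\|\nu)>\gamma\xi^2$. Thus $\omega_i>\gamma\xi$. Now apply (5) to $z'$. All terms are nonnegative, and each counted index contributes at least $\gamma\xi^2$.

**(R1) and the output.** At $\beta=-B$, comparison with the point mass at $\bot$ gives $1-c\le\Lambda/B=\mu/4$. So all losses are at most $\mu/4$, and all margins are at least $1$.

At $\beta=B$, comparison with the assumed distribution gives $c\le\mu/4$. After conditioning on $\mathcal X$, each loss is at most $(v+\mu/2)/(1-\mu/4)\le v+\mu$. ∎

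### A.2 Proof of Lemma 9

**(R1) and the output.** Put
$$\tau=\frac{\varepsilon}{16U},\qquad\Gamma_0=(d+1)\ln\frac8\tau,\qquad B=\frac{2\Gamma_0}{\tau},\qquad\Gamma=2\Gamma_0 .$$
Suppose a point of $\mathcal Z$ has $t\le\tau$. Its ellipsoid lies in the nonnegative orthant, so every coordinate of the center, and every coordinate half-width, is at most $\tau$. Hence $|\langle a,y\rangle|$ and $\|Ma\|$ are at most $\varepsilon/16$, and $\rho_a\ge7/2$.

Let $z^0$ have center $y^0=(\frac\tau4\mathbf 1,\frac\tau2)$, and let $z^1$ have center $y^0+(1-\tau)(x^*,1)$. Give both the matrix $\frac\tau8I$. Both ellipsoids lie in the interior of $\mathcal K$ and have $R=\Gamma_0$. Both have all $\rho_a\ge7/2$, because $\langle a,(x^*,1)\rangle\le0$. So every program is strictly feasible. Its minimum is attained, since the sublevel sets are compact.

Comparing a minimizer with $z^0$ or $z^1$ gives
$$|\beta|\,t+R\le\frac{|\beta|\tau}2+\Gamma_0\quad(\beta\le0),\qquad \beta(1-t)+R\le\frac{\beta\tau}2+\Gamma_0\quad(\beta\ge0).$$
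Thus $R\le\Gamma$ throughout. At $-B$ we get $t\le\tau$, which proves (R1). At $B$ we get $1-t\le\tau$, so
$$\langle a,(x,1)\rangle\le\langle a,y\rangle+U\tau\le9\varepsilon/16 .$$

**Optimality conditions.** Let $z=(y,M)$ be a minimizer for $\beta$ and $W$. Change coordinates so that its ellipsoid is $\mathbb B$. Every other ellipsoid is then $h+S\mathbb B$ with $S$ symmetric positive definite. The normal $a$ becomes $\bar a=Ma$, and the regularizer becomes $-\ln\det S$ plus a constant.

Let $\lambda_a=1+\pi_i$ for $a\in A_i$. We treat the facets of $\mathcal K$ as further inequalities, with $\lambda_a=1$ and no $\delta$ term. An inequality that is tight at $z$ has $\bar a\ne0$. Put $u_a=\bar a/\|\bar a\|$. Its slack at $(h,S)$, divided by $\lambda_a\|\bar a\|$, is
$$\sigma_a=1-\|Su_a\|-\langle u_a,h\rangle/\lambda_a .$$
For a tight $a\in A_i$ we can also write
$$\sigma_a=\frac{\rho_a(h,S)-\lambda_a}{\lambda_a}\Big(\|Su_a\|+\frac{\delta}{\|\bar a\|}\Big). \tag{7}$$

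The KKT conditions give multipliers $\omega_a\ge0$ on the tight inequalities with
$$\sum_a\omega_au_au_a^\top=I,\qquad\beta\nabla c=-\sum_a\omega_au_a/\lambda_a .$$
Let $D(S)=\operatorname{tr}(S-I)-\ln\det S\ge0$. Since $\|Su_a\|\ge u_a^\top Su_a$, every $z'=(h,S)$ satisfies
$$G_\beta(z')-G_\beta(z)=\sum_a\omega_a(\sigma_a+\|Su_a\|-1)-\ln\det S\ \ge\ \sum_a\omega_a\sigma_a+D(S). \tag{8}$$

**Closeness.** Define $Q(z')=\sum_a\omega_a|\sigma_a|+D(S)$, and suppose $Q\le\xi^2/400$. Then all eigenvalues of $S$ are at most $2$. On that range $s-1-\ln s\ge(s-1)^2/4$, so $\|S-I\|_F\le2\sqrt Q\le\xi/10$.

Next, $|\langle u_a,h\rangle|\le2|\sigma_a|+2\|(S-I)u_a\|$. By Cauchy–Schwarz,
$$\|h\|^2=\sum_a\omega_a\langle u_a,h\rangle^2\le2\|h\|\,Q+2\|h\|\,\|S-I\|_F ,$$
so $\|h\|\le5\sqrt Q\le\xi/4$.

Now take any $a\in\bigcup_iA_i$, tight or not. In passing from $z$ to $z'$, the numerator of $\rho_a$ changes by at most $\|\bar a\|\xi/4$, and the denominator changes by a factor in $1\pm\xi/10$. Therefore
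$$|\rho_a(z)-\rho_a(z')|\le\xi/4+|\rho_a(z')|\,\xi/10 . \tag{9}$$

**Uniqueness and (R2).** If $z'$ satisfies the constraints in $W$, then all $\sigma_a\ge0$, and (8) gives $Q\le G_\beta(z')-G_\beta(z)$. A second minimizer would have $Q=0$, hence $S=I$ and $h=0$. If the difference in value is at most $\gamma\xi^2$, then (9) gives $\rho_a(z)\ge\min\{\rho_a(z'),2\}-\xi$ whenever $\rho_a(z')\ge1$. This proves (R2).

**(R3).** Take $W=[n]$, and define
$$\Omega_i=\sum_{a\in A_i\text{ tight}}\omega_a\big(1+\delta/\|\bar a\|\big).$$
We first show that every counted index has $\Omega_i>\xi/2400$. Write the point of (4) as $z''=(h,S)$. Only inequalities in $A_i$ can have $\sigma_a<0$ there, and (7) gives
$$\sigma_a\ge-\xi\max\{1,\|S\|\}\,(1+\delta/\|\bar a\|).$$
The left side of (8) is nonpositive, so $Q(z'')\le2\xi\,\Omega_i\max\{1,\|S\|\}$.

Suppose $\Omega_i\le\xi/2400$. If $\|S\|\ge3$, then $D(S)\ge\|S\|/4$, which contradicts this bound on $Q$. So $\|S\|<3$ and $Q(z'')\le\xi^2/400$. Some $a\in A_i$ has $\rho_a(z'')=\lambda_a-\xi\in[0,2]$. Then (9) gives $\rho_a(z)<\lambda_a$, contradicting the feasibility of $z$.

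We next bound the sum of the $\Omega_i$. Now let $(h,S)$ denote the point $z'$ of (R3). For a counted $i$ and a tight $a\in A_i$, (7) gives $\sigma_a\ge\frac\xi2(\|Su_a\|+\delta/\|\bar a\|)$. If $\|Su_a\|<1/2$, then $u_a^\top(I-S)u_a>1/2$, and so $\|(I-S)_+u_a\|>1/2$. Whether or not this happens,
$$1+\delta/\|\bar a\|\le4\sigma_a/\xi+4\|(I-S)_+u_a\|^2 .$$
Multiply by $\omega_a$ and sum. Since $s-1-\ln s\ge(1-s)^2/2$ for $s\le1$, we have $\|(I-S)_+\|_F^2\le2D(S)$. With (8), this yields
$$\sum_{i\text{ counted}}\Omega_i\le\frac4\xi\sum_a\omega_a\sigma_a+8D(S)\le\frac8\xi\big(G_\beta(z')-G_\beta(z)\big).$$
So at most $19200\,(G_\beta(z')-G_\beta(z))/\xi^2$ indices are counted. ∎

## Appendix B. Proofs of Section 5

### B.1 Proof of Lemma 10

Let $\Delta=\xi/(2L)$ and $q_i=\min\{\psi_i(z),1\}-\pi_i-\theta$. Since $\pi_i+\theta+\xi<1$, the task is to find all $i\notin W$ with $q_i\le0$, and only indices with $q_i\le\xi$. By taking medians, we make the estimator's failure probability a sufficiently small inverse polynomial.

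We run stages $l=1,\dots,L$. A trial in stage $l$ picks a uniform $i$. It succeeds if $i$ is outside $W$, has not been found, and has estimated $q_i$ at most $(2(L-l)+1)\Delta$. Amplify the trial with $\tilde O(2^{l/2})$ calls and record the index found. Repeat until the amplification fails.

With high probability, the stage ends only when fewer than $n/2^l$ unfound indices outside $W$ have $q_i\le2(L-l)\Delta$. Also with high probability, it records only indices with $q_i\le2(L-l+1)\Delta$. Since $n/2^L<1$, the output is correct.

By the guarantee of the preceding stage, stage $l$ records at most
$$\min\{m,\ n/2^{l-1}\}\le\sqrt{mn/2^{l-1}}$$
indices. It therefore makes $\tilde O(\sqrt{nm}+\sqrt n)$ calls. ∎

### B.2 The Running Time in Theorem 2

Algorithm 1 solves $\tilde O(\sqrt d)$ convex programs. Each has $O(d^2)$ variables, $\tilde O(d)$ explicit constraints, and the interior point $z^0$. The ellipsoid method finds a feasible point with value within $\gamma\zeta^2$ of the optimum in time $\mathrm{poly}(d,\log(n/(\varepsilon\zeta)))$.

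By the closeness bounds in A.2, using this point changes every truncated margin by $O(\zeta)$. It changes the quantity compared in step 2 by $O(B\zeta)$. For a sufficiently small $\zeta=1/\tilde O(B)$, both errors are within the tolerances of Lemma 10 and Theorem 5.

Before each call to Collect, we store the $\tilde O(1)$ vectors $y,y_l$ of Claim 12 and the set $W$ in memory. Each entry query then comes with $\tilde O(1)$ further gates.

The offsets need not be written down. Each is computed from $\tilde O(1)$ random bits, up to negligible error. Apers and de Wolf [AW22] show that a quantum algorithm making $q$ queries to a random string can have that string simulated with $\tilde O(q)$ additional time and QRAM. ∎

## Appendix C. Proof of Theorem 3

### C.1 Arbitrary Constraints

We combine search with a missing-element problem, in the manner of the surjectivity bound of [BM12].

Let $m=2\lfloor1/(6\mu)\rfloor$ and $\mathcal X=[m]^k$. Give each coordinate $j$ its own $m-1$ blocks of positions, each of size $b=\lfloor n/(k(m-1))\rfloor\ge2$. Each such block contains exactly one constraint of the form $x_j\ne u$. All other positions hold the trivial constraint. The $m-1$ values forbidden for coordinate $j$ are distinct.

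There is a unique feasible point $x^*$. A valid output has $\Pr[x_j=x_j^*]\ge1-(m-1)\mu>2/3$ for every $j$. So it determines $x^*$, and hence the parity of $\sum_jx_j^*$.

Join two inputs if one arises from the other by the following move.

1. Choose a coordinate $j$, and one of its $m/2$ blocks whose forbidden value has parity opposite to $x_j^*$.
2. Move that block's constraint to a different position in the block, and make it forbid $x_j^*$.

This relation is symmetric and flips the parity. Every input has degree $k(m/2)(b-1)$.

At a position where two neighbors differ, one holds a nontrivial constraint and the other holds the trivial one. The first input changes there in $b-1$ of its neighbors, and the second in exactly one. The adversary bound gives
$$\Omega\big(km\sqrt{b-1}\big)=\Omega\big(\sqrt{nk/\mu}\big).\qquad∎$$

### C.2 Mixed Packing and Covering

As in the LP lower bounds of [AGGW20, AG23], we hide a counting problem inside many search problems. Put
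$$p=\lfloor r/2\rfloor,\qquad q=\lfloor d/4\rfloor,\qquad b=\lfloor n/(4q)\rfloor,\qquad k=\min\{\lfloor p/2\rfloor,\lfloor1/(24\varepsilon)\rfloor\}.$$

The variables are $w_1,\dots,w_p$ and $q$ pairs $x_{j,0},x_{j,1}$. The covering constraints are $w_l\ge1$ and $x_{j,0}+x_{j,1}\ge1$. Each variable $x_{j,e}$ has $b$ packing rows of the form
$$\frac1Z\Big(\frac{x_{j,e}}2+\sum_{l=1}^p\eta_lw_l\Big)\le1,\qquad \eta_l\in\Big\{\frac1{2p},\,1\Big\},\qquad Z=k+\frac{p-k}{2p},$$
where the vector $\eta$ depends on the row. A row is *heavy* if $\eta$ has $k$ ones, and *light* if it has $k-1$. Among the $2b$ rows of each pair, one is heavy and the rest are light.

All entries lie in $[0,1]$, and the positions of the nonzeros do not depend on the input. There are at most $d$ variables, at most $n$ rows, and at most $r$ nonzeros per row.

The program is feasible. Set $w=\mathbf 1$, set the variable of each heavy row to $0$, and set its partner to $1$.

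In an $\varepsilon$-approximate solution, a heavy row gives $x_{j,e}/2+(1-\varepsilon)Z\le(1+\varepsilon)Z$. Thus $x_{j,e}\le4\varepsilon Z\le8\varepsilon k\le1/3$, and its partner exceeds $1/2$. So the solution reveals the side $e$ of every heavy row, and hence the parity of the sum of these sides.

Join two inputs if one arises from the other by the following move, made within a single pair.

1. Lower one of the $k$ ones of the heavy row.
2. Raise one of the $p-k+1$ small entries of one of the $b$ rows on the other side.

This relation is symmetric and flips the parity. Every input has degree $q\,k\,b\,(p-k+1)$.

At an entry where two neighbors differ, the input with the larger value changes there in $b(p-k+1)$ of its neighbors. The other input changes there in $k$ of its neighbors. The adversary bound gives
$$\Omega\Big(q\sqrt{k\,b\,(p-k+1)}\Big)=\Omega\big(\sqrt{ndrk}\big)=\Omega\big(\sqrt{nd}\,\min\{r,\sqrt{r/\varepsilon}\}\big).\qquad∎$$
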